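# Pure Equilibria in Electricity Markets with Pollution Control: Only a Tax Guarantees Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nodal electricity auction with quadratic transmission losses in which the system operator adds a convex penalty on total emissions to its dispatch problem. Taxes, caps and price collars are special cases. We prove that the linear tax is the only such policy that guarantees a pure Nash equilibrium in bids. Under a tax and with ample capacity, an equilibrium exists on every network whose lines lose at most one third of their flow, and this constant is sharp. With generic costs and capacity limits, it exists once resistances are small. Every other policy fails on an open set of markets with arbitrarily small losses. For caps the failure is systematic: among single-unit producers with undominated technologies and small losses, a generic cap binds in no equilibrium. We also give a uniqueness condition and a geometrically convergent method for computing the tax equilibrium.

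## 1 Introduction

In a liberalized power sector, emissions policy acts through the wholesale auction. A regulator may fix the price of emissions, fix their quantity, or combine the two [19, 16]. When producers are price takers and costs are known, these instruments are interchangeable, since the multiplier of a cap is a tax that supports the same dispatch. Producers on a real grid are not price takers, because transmission losses give each of them local market power [7].

Brotcorne, Guillot, Jofré and Vera [3] recently brought these features together in a bidding game with several technologies, quadratic losses, nodal prices, a pollution cost and a pollution limit. They studied the uniqueness of the operator's response and searched for equilibria numerically. For some limits the search failed, and they suggested that equilibria might not exist. This leaves a basic question open: which emissions policies allow the market to have an equilibrium?

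Little is known even without pollution. Escobar and Jofré [7] proved existence in mixed strategies and solved the symmetric two-node market. Stationarity conditions and special cases are studied in [1, 2, 9]. Heymann and Jofré [10] obtained existence, uniqueness and convergence for a class of monotone, scale-invariant bidding games. On lossless networks, pure equilibria exist for one family of parametrized supply functions [14], but congestion can destroy them under other bid formats [11, 17]. To our knowledge, no pure existence theorem is available for general lossy networks. On the policy side, Krishna [13] showed that a quota can destroy the pure equilibrium of a price duopoly, and Jiang, Chen and Roald [12] compare carbon caps and carbon costs under price taking.

We answer the question for all convex penalties on total emissions: **pure equilibria are guaranteed if and only if the policy is a tax** (Theorem 4.5). The contributions are as follows.

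First, under a tax and with ample capacity, an equilibrium exists on any network in which no line loses more than one third of its flow (Theorem 3.3). Costs are arbitrary, some nodes may have no generator, and some generators may be priced out. The proof rests on a bound for the curvature of residual demand that is independent of the size and topology of the network. The constant $1/3$ cannot be increased (Proposition 6.1). For generic costs and capacity limits, an exact equilibrium exists when resistances are small (Theorem 3.4).

Next, every nonlinear policy admits markets with arbitrarily small losses that have no equilibrium, not even an approximate one, under any tie-breaking rule (Proposition 4.4). For a cap, the obstruction is present for every portfolio of separately owned, undominated units (Theorem 4.3).

Finally, in the ample case with losses of at most one third, the tax equilibrium is unique and easy to compute if all agents are dispatched under truthful bidding (Theorem 5.1). A tax announced before the auction can also meet any strictly feasible emissions target in equilibrium (Proposition 5.2).

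Section 2 presents the model. Sections 3 and 4 prove existence and nonexistence. Section 5 treats computation, Section 6 examines specific instances, and Section 7 concludes.

## 2 Electrical market model

We use the model of [3] with a general emissions policy. The network is a connected graph $(\mathcal N,\mathcal E)$ with resistances $r_e>0$, demands $d_n\ge0$ and total demand $D>0$. There is one agent at each node of a set $\mathcal G\subseteq\mathcal N$, with $|\mathcal G|\ge2$. Agent $n$ owns finitely many *units* $(n,\tau)$, with true cost $\hat\alpha_{n\tau}\in(0,\bar\alpha)$, emission factor $z_{n\tau}\ge0$ and capacity $\bar q_{n\tau}\in(0,\infty)$. It submits bids $\alpha_{n\tau}\in[\hat\alpha_{n\tau},\bar\alpha]$. Total capacity is denoted by $K$.

A *policy* is a convex, nondecreasing, lower semicontinuous function $\Phi:[0,\infty)\to[0,\infty]$ that is finite near $0$ and has $\Phi(0)=0$. We set $\partial\Phi(0)=\{\Phi'(0+)\}$. A *tax* is $\Phi(E)=\Lambda E$ with $\Lambda\ge0$. A *cap* $L$ is the function equal to $0$ on $[0,L]$ and to $\infty$ beyond.

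Write $f_{nm}=-f_{mn}$ for the flow from $n$ to $m$. The Independent System Operator (ISO) solves

$$
\begin{aligned}
\min_{q,f}\quad&\sum_{n,\tau}\alpha_{n\tau}q_{n\tau}+\Phi(E),\qquad E=\sum_{n,\tau}z_{n\tau}q_{n\tau},\\
\text{s.t.}\quad&\sum_\tau q_{n\tau}\ge d_n+\sum_{m\sim n}\Big(f_{nm}+\frac{r_{nm}}2f_{nm}^2\Big)\quad\forall n,\qquad 0\le q\le\bar q .
\end{aligned}\tag{1}
$$

We assume Slater's condition: some feasible point satisfies the balance constraints strictly, and $\Phi$ is finite slightly beyond its emissions.

An *outcome* is a solution together with multipliers, namely nodal prices $\lambda_n\ge0$ and an emissions price $\zeta\in\partial\Phi(E)$. Any solution can be paired with any multipliers. Besides feasibility and complementary slackness for the balance constraints, the KKT conditions are

$$
q_{n\tau}=0\ \text{ if }\alpha_{n\tau}+\zeta z_{n\tau}>\lambda_n,\qquad q_{n\tau}=\bar q_{n\tau}\ \text{ if }\alpha_{n\tau}+\zeta z_{n\tau}<\lambda_n,\tag{2}
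$$

$$
\lambda_n(1+r_{nm}f_{nm})=\lambda_m(1-r_{nm}f_{nm}).\tag{3}
$$

A unit is *idle*, *full* or *part-loaded* according as its output is zero, at capacity or in between. The utility of agent $n$ is $\sum_\tau(\lambda_n-\zeta z_{n\tau}-\hat\alpha_{n\tau})q_{n\tau}$.

Outcomes need not be unique, so we use two solution concepts.

- A bid profile with one of its outcomes is an *equilibrium* if no agent gains by changing its bids, whichever outcome follows. This is the generalized Nash formulation of [3].
- It is a *weak $\varepsilon$-equilibrium* if every unilateral deviation has at least one outcome in which the deviator gains at most $\varepsilon$. For $\varepsilon=0$ we say *weak equilibrium*.

A pure Nash equilibrium under any tie-breaking rule is a weak equilibrium. We prove existence for the first concept and nonexistence for the second.

Define

$$
W(\lambda)=\sum_nd_n\lambda_n-\sum_{nm\in\mathcal E}\frac{(\lambda_n-\lambda_m)^2}{2r_{nm}(\lambda_n+\lambda_m)},\qquad
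Q_n(\lambda)=\frac{\partial W}{\partial\lambda_n}=d_n+\sum_{m\sim n}\frac1{2r_{nm}}\Big(\frac{4\lambda_m^2}{(\lambda_n+\lambda_m)^2}-1\Big).\tag{4}
$$

**Proposition 2.1 (Prices and flows).** *In every outcome, $\lambda>0$, $r_{nm}f_{nm}=(\lambda_m-\lambda_n)/(\lambda_m+\lambda_n)$, the output at node $n$ is $Q_n(\lambda)$, and $|f_e|\le K$.*

*Proof.* No unit runs on $Z=\{n:\lambda_n=0\}$, so $Z\ne\mathcal N$. By (3), each line leaving $Z$ carries the outward flow $1/r_e$. If $Z\neq\emptyset$, summing the balance constraints over $Z$ gives a contradiction. Thus $\lambda>0$, the balance constraints are tight, and (3) yields both formulas. Power flows toward higher prices. Summing the balance constraints over the nodes priced at most as high as the sending end of $e$ gives $|f_e|\le K$. ∎

A line loses the fraction $r_e|f_e|$ of its flow. The *loss ratio* $\theta\le1$ of a market is the supremum of this fraction over lines, bids and outcomes. Capacity is *ample* if no unit is full in any outcome.

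We write $M_s$ for the market with all resistances multiplied by $s>0$. By Proposition 2.1, its total output is $D+O(s)$ and its price ratios are $1+O(s)$, uniformly in the bids. The lossless market $M_0$ has the single balance constraint $\sum q\ge D$, which is tight, and a single price $\lambda$.

## 3 Existence of equilibria under a tax

Fix a tax $\Lambda$. We work with net bids $\alpha_{n\tau}+\Lambda z_{n\tau}$, which range from the net cost $c_{n\tau}=\hat\alpha_{n\tau}+\Lambda z_{n\tau}$ to the net ceiling $b_{n\tau}=\bar\alpha+\Lambda z_{n\tau}$. Only these intervals matter, so this section also covers the technology-dependent rates of [3].

Suppose first that capacity is ample. The lowest net bid $p_n$ of agent $n$ ranges over $[c_n,\bar p_n]$, where $c_n=\min_\tau c_{n\tau}$ and $\bar p_n=\min_\tau b_{n\tau}$. Let $P$ be the product of these intervals, and put $p_n=\infty$ for $n\notin\mathcal G$.

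**Proposition 3.1 (ISO response).** *The price vector $\lambda(p)$ is the greatest $\mu>0$ with $\mu\le p$ and $Q(\mu)\ge0$. On the cone generated by $P$, it is nondecreasing, homogeneous of degree one and continuous. The output $q_n(p)=Q_n(\lambda(p))$ is nondecreasing in $p_{-n}$ and nonincreasing in $p_n$.*

*Proof.* The prices $\lambda$ of an outcome satisfy both constraints, and $Q_n(\lambda)=0$ whenever $\lambda_n<p_n$. Let $\mu$ also satisfy them, and suppose that $\rho=\max_n\mu_n/\lambda_n>1$. At a maximizing node $\lambda_n<p_n$, so
$$0\le Q_n(\mu)=Q_n(\mu/\rho)\le Q_n(\lambda)=0 .$$
As $Q_n$ is strictly increasing in each neighbouring price, all neighbours of $n$ are maximizing too. By connectedness $Q(\lambda)=0$, contradicting $D>0$.

Monotonicity and homogeneity follow from this characterization, and together they imply continuity. If $q_n(p)>0$, raising $p_{-n}$ keeps $\lambda_n=p_n$ and weakly raises the other prices, so $q_n$ does not fall. Raising $p_n$ is, up to scale, the same as lowering $p_{-n}$. ∎

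A change in one bid spreads through all the nodes that do not produce, so residual demand has no closed form. We control its derivatives through an auxiliary electrical network.

Fix $\lambda>0$ and orient each line $e=nm$ arbitrarily. For $a,b:\mathcal N\to\mathbb R$, write $\Delta a=a_n-a_m$ and $\bar a=(a_n+a_m)/2$ on $e$, and set

$$
k_e=\frac{4\lambda_n^2\lambda_m^2}{r_e(\lambda_n+\lambda_m)^3},\qquad t_e=\frac{\lambda_n-\lambda_m}{\lambda_n+\lambda_m},\qquad\langle a,b\rangle=\sum_ek_e\,\Delta a\,\Delta b .
$$

In a direction $v$, the term of $W$ belonging to $e$ has second derivative $-4(\lambda_mv_n-\lambda_nv_m)^2/(r_e(\lambda_n+\lambda_m)^3)$. The numerator is constant along the line $\lambda+\mathbb Rv$. For $v_n=\lambda_nh_n$ we therefore have

$$
W''[v,v]=-\langle h,h\rangle,\qquad W'''[v,v,v]=3\sum_ek_e(\Delta h)^2\big(\bar h+\tfrac12t_e\Delta h\big).\tag{5}
$$

**Proposition 3.2 (Curvature of residual demand).** *Let $\emptyset\ne A\subseteq\mathcal N$, suppose that $Q_i(\lambda)=0$ for $i\notin A$, and let $t=\max_e|t_e|$. Locally, these equations determine the prices outside $A$ as smooth functions of $x=\lambda_A$. For $n\in A$, regard $Q_n$ as a function of $x$ and put $\sigma_n=-x_n\partial_nQ_n$. Then:*

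1. *$x_n\sigma_n=\min\{\langle h,h\rangle:h_n=1,\ h=0\text{ on }A\setminus\{n\}\}$.*
2. *$x_n^2\,\partial_n^2Q_n\le\frac32(1+t)\,\sigma_n$.*
3. *For $m\in A\setminus\{n\}$, we have $\partial_mQ_n\ge0$ and $\frac{1-3t}2\,\partial_mQ_n\le\partial_m\sigma_n\le\frac{1+3t}2\,\partial_mQ_n$.*

*Proof.* The form $\langle\cdot,\cdot\rangle$ is positive definite on functions that vanish on $A$, so the implicit function theorem applies. Let $V(x)=W(\lambda(x))$, so that $\partial_nV=Q_n$.

Call $h$ *harmonic* if $\langle h,g\rangle=0$ for every $g$ vanishing on $A$. Let $h^n$ be the harmonic function equal to $1$ at $n$ and to $0$ on the rest of $A$. It attains the minimum in item 1, and it is nonnegative by the maximum principle.

Move $x$ along a straight line. Differentiating $Q_i=0$ shows that $\dot\lambda/\lambda$ is harmonic. Since $\ddot\lambda$ vanishes on $A$, both $W'[\ddot\lambda]$ and $W''[\dot\lambda,\ddot\lambda]$ are identically zero. Hence
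$$\ddot V=W''[\dot\lambda,\dot\lambda],\qquad \dddot V=W'''[\dot\lambda,\dot\lambda,\dot\lambda].$$
Take $a=h^n$ and $b=h^m$, allowing $m=n$. Polarizing (5) gives $x_nx_m\partial_mQ_n=-\langle a,b\rangle$, which proves item 1. It also gives

$$
x_n^2x_m\,\partial_n\partial_mQ_n=Y+\langle a^2,b\rangle+R,\qquad Y=\sum_ek_e(\Delta a)^2\bar b,\quad R=\tfrac32\sum_ek_et_e(\Delta a)^2\Delta b .
$$

The product rule $\Delta(ab)=\bar b\,\Delta a+\bar a\,\Delta b$ yields $Y=\langle a,ab\rangle-\frac12\langle a^2,b\rangle$. As $a^2-a$ vanishes on $A$, we have $\langle a^2,b\rangle=\langle a,b\rangle$. As $b\ge0$, we have $|\Delta b|\le2\bar b$, and so $|R|\le3tY$.

If $m=n$, then $Y=\frac12\langle a,a\rangle$. Thus $x_n^3\partial_n^2Q_n\le\frac32(1+t)\langle a,a\rangle$, which is item 2.

If $m\ne n$, then $ab$ vanishes on $A$, so $2Y=-\langle a,b\rangle=x_nx_m\partial_mQ_n$. Moreover $Y\ge0$ and $x_nx_m\partial_m\sigma_n=Y-R$. This is item 3. ∎

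**Theorem 3.3 (Existence, ample capacity).** *Under a tax, a market with ample capacity has an equilibrium if*
$$(1+\theta)(1-c_n/\bar p_n)\le\tfrac43\qquad\text{for all }n\in\mathcal G.$$
*In particular, this holds for all costs and ceilings if $\theta\le1/3$, and for all losses if $\bar p_n\le3c_n$ for every $n$.*

*Proof.* Consider the *reduced game* on $P$ with the continuous payoffs $(p_n-c_n)q_n(p)$. Fix $p_{-n}$ and write $\pi(x)=(x-c_n)q_n(x,p_{-n})$. The set $I$ on which $q_n>0$ is an initial interval of $[c_n,\bar p_n]$, possibly empty. Outside $I$ we have $\pi=0$.

For $x\in I$, the set $A(x)=\{m:\lambda_m=p_m\}$ contains $n$, and it grows with $x$ by Proposition 3.1. Thus $I$ splits into finitely many intervals on which $A$ is constant. Inside each one, Proposition 3.2 gives
$$\pi''(x)\le\frac{\sigma_n}x\Big(-2+\frac32(1+\theta)\Big(1-\frac{c_n}x\Big)\Big)\le0 .$$
At a breakpoint the prices are continuous and $A$ grows, so the minimum in item 1 can only increase. Hence $\pi'$ can only jump down. (Such kinks also arise with linear demand [4].) It follows that $\pi$ is concave on $I$. Being nonnegative, it is quasiconcave on $[c_n,\bar p_n]$.

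A game on compact intervals whose payoffs are continuous, and quasiconcave in each player's own variable, has a pure equilibrium [5]. Let $p$ be one for the reduced game. Let each agent submit the net bid $p_n$ on its units of net cost $c_n$ and the ceiling on the others. The ISO can assign the output $q_n(p)$ to the former units in any proportions, and the agent then earns $(p_n-c_n)q_n(p)$. A deviation with lowest net bid $x$ earns at most $\pi(x)$ in every outcome. ∎

When rivals can reach capacity, residual demand has convex kinks and this argument fails. We use a different construction, in which one agent sets the price and the others bid truthfully. Such profiles are familiar from single-node auctions [8, 6]. The difficulty here is to show that they remain exact equilibria when losses let every agent move its own price.

**Theorem 3.4 (Existence, limited capacity).** *Fix a tax. Suppose that $K>D$, that the net costs of the units are distinct, and that no set of units has total capacity $D$. Then $M_s$ has an equilibrium for all sufficiently small $s>0$.*

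*Proof.* All constants below are positive and independent of $s$.

Total output is $D+O(s)$, so every outcome has a part-loaded unit. Flows are unique, since the Lagrangian is strictly convex in them. They fix the price ratios, and a part-loaded unit fixes the level. Prices and nodal outputs are therefore unique and continuous in the bids, and prices are bounded above and away from zero.

Consider two outcomes whose bids differ only for agent $m$. By (2), $(\lambda_n'-\lambda_n)(Q_n'-Q_n)\ge0$ for $n\ne m$. Integrate the first formula of (5) along the segment from $\lambda$ to $\lambda'$, where every $k_e$ is of order $1/s$. Summing along a path from $m$ to any node $i$ gives
$$(\lambda_m'-\lambda_m)(Q_m-Q_m')\ \ge\ -(\lambda'-\lambda)\cdot(Q'-Q)\ \ge\ \frac{\text{const}}{s}\Big(\frac{\lambda_m'}{\lambda_m}-\frac{\lambda_i'}{\lambda_i}\Big)^2 .$$
Consequently,

$$
\lambda_m'>\lambda_m\ \text{ and }\ \lambda_i'\le\lambda_i\text{ for some }i\quad\Longrightarrow\quad\lambda_m'-\lambda_m\le Cs\,(Q_m-Q_m').\tag{6}
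$$

*Construction.* Let $\Pi_n(x)=\sum_\tau\bar q_{n\tau}(x-c_{n\tau})^+$. Agent $n$ earns at most $\Pi_n(\lambda_n)$, with equality if it is truthful. Let $U_n$ be its largest utility over its own bids and their outcomes when all rivals are truthful. This maximum is attained by compactness. Let $x_n$ be the price at $n$ in a maximizing outcome.

Choose $j$ with the largest $x_j$, put $x=x_j$, and let $y$ be its maximizing outcome. We say that $j$ *bids the floor* $x$ if its net bids are $\min\{\max\{c_{j\tau},x\},b_{j\tau}\}$. By (2), $y$ is an outcome when $j$ bids this floor and the others are truthful. We show that this is an equilibrium.

*Step 1: the price exceeds the competitive level.* Let $x^0$ be the net cost of the last unit used when $D$ is served in order of net cost. Call a unit *cheap* if its net cost is at most $x^0$. Cheap capacity exceeds $D$ by a constant.

The owner $k$ of that last unit can raise its bid by a small constant and leave it part-loaded, with output bounded away from zero. Hence $\Pi_k(x_k)\ge U_k\ge\Pi_k(x^0)+\text{const}$. It follows that $x\ge x^0+2\gamma$ for a constant $\gamma$.

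*Step 2: in $y$, every running unit of a rival of $j$ has a margin of at least a constant $\gamma'$.* Otherwise, along a sequence $s\to0$, a fixed unit $u$ of a rival $k$ runs and $\lambda_k-c_u\to0$. Let $j$ lower its floor to $x'=x-o(1)$. Then $\lambda_j'\le x'$, since otherwise all cheap units would be full. We choose $x'$ as follows.

- If $u$ is part-loaded, take $x'$ so close to $x$ that it stays part-loaded. Then $\lambda_k'=\lambda_k$, and (6), with the outcomes exchanged, gives $x-x'\le Cs(Q_j'-Q_j)$.
- If $u$ is full, take $x'=\min\{x,c_u\}-\sqrt s$, so that $u$ becomes idle. Rival units cheaper than $u$ were already full, and dearer ones stay idle. Thus $Q_j'-Q_j\ge\bar q_u-o(1)$.

In both cases $Q_j'>Q_j$ and $x-x'=o(Q_j'-Q_j)$. Also $\lambda_j'=x'$, since at a lower price $j$ would run only units with $b_{j\tau}<x'$, and these were full in $y$.

No unit of $j$ has net cost in $(x',x]$. So the ISO may keep the old dispatch of $j$ and place the extra output on cheap units of $j$. There is room, because the rivals' cheap units are full. Agent $j$ gains at least $(x'-x^0)(Q_j'-Q_j)-K(x-x')>0$, contradicting the choice of $y$.

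*Step 3: deviations.* Agent $j$ cannot gain, by construction. An agent $m\ne j$ earns $\Pi_m(\lambda_m)$, where $\lambda_m=x+O(s)$. Let $y'$ be an outcome after it deviates.

If $\lambda_j'>x$, then $y'$ also satisfies (2) with $j$ truthful, so $m$ earns at most $U_m$. If $x_m\le x^0+\gamma$, then $U_m\le\Pi_m(x_m)\le\Pi_m(\lambda_m)$. Otherwise all rival cheap units are full in the maximizing outcome of $m$, so $m$ leaves a constant amount of cheap capacity unused. Then $U_m\le\Pi_m(x_m)-\text{const}\le\Pi_m(\lambda_m)$, because $x_m\le x$.

If $\lambda_j'\le x$, a gain requires $\lambda_m'>\lambda_m$. By (6), $m$ withholds an amount $w=Q_m-Q_m'>0$ and raises its price by at most $Csw$. By Step 2, its utility changes by at most $(CKs-\gamma')w$, which is negative for small $s$. ∎

## 4 Nonexistence of equilibria under other policies

We first reduce nonexistence to the lossless market. A comparison of this kind, without emissions, appears in [18].

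**Proposition 4.1 (Lossless limit).** *Let $M_0$ satisfy Slater's condition. Consider markets with resistances $s_kr_e$, where $s_k\to0$, whose costs and capacities converge to those of $M_0$. If $\varepsilon_k\to0$, any sequence of weak $\varepsilon_k$-equilibria has a subsequence whose bids, outputs and prices converge to a weak equilibrium of $M_0$.*

*Proof.* Take a Slater point $q^\circ<\bar q$ of $M_0$, with emissions $E^\circ$. By connectedness, there are a flow and an $\eta>0$ such that every balance constraint has slack at least $\eta$ for large $k$, and $\Phi(E^\circ+\eta)<\infty$. Every outcome minimizes the Lagrangian and has $\zeta\in\partial\Phi(E)$, so
$$\alpha\cdot q+\zeta E\le\alpha\cdot q^\circ+\zeta E^\circ-\eta\sum_n\lambda_n,\qquad\zeta(E^\circ+\eta-E)\le\Phi(E^\circ+\eta).$$
Adding these gives $\eta(\zeta+\sum_n\lambda_n)\le\bar\alpha K+\Phi(E^\circ+\eta)$.

Outcomes are thus uniformly bounded. Their limits have equal nodal prices and total output $D$, and satisfy (2) with $\zeta\in\partial\Phi(E)$. So they are outcomes of $M_0$.

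Pass to a convergent subsequence of the weak $\varepsilon_k$-equilibria. Approximate any deviation in $M_0$ by admissible ones, and choose outcomes in which the deviator gains at most $\varepsilon_k$. A limit of these is an outcome of $M_0$ in which it gains nothing. ∎

In the rest of this section each agent has one unit, and we drop the index $\tau$. Given an outcome of $M_0$, call $n$ *tied* if $\alpha_n=\lambda-\zeta z_n$. Let $S$ be the set of optimal dispatches for the given bids.

**Proposition 4.2 (Tied agents).** *Let $n$ be tied in a weak equilibrium of $M_0$.*

*(a) If $\alpha_n>\hat\alpha_n$, then $q_n'\le q_n$ for all $q'\in S$.*

*(b) Under a cap, if $\alpha_n<\bar\alpha$ and $q_n>0$, then $q_n'<q_n$ for some $q'\in S$.*

*Proof.* The agent earns $(\alpha_n-\hat\alpha_n)q_n$. By (2), after any deviation it earns at least its new bid minus its cost on each unit of output.

(a) Suppose it lowers its bid by $\eta$. Adding the two optimality inequalities shows that its new output is at least $q_n'$, for every $q'\in S$. Let $\eta\to0$.

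(b) The dispatch problem is a linear program on a polytope, so after a small increase of $\alpha_n$ all solutions lie in $S$. If none had a smaller $q_n$, the increase would be profitable. ∎

Call the units *undominated* if each is the unique cheapest one under some tax. Equivalently, after numbering them so that $z_1<\dots<z_N$, the cost $\hat\alpha_n$ is a strictly decreasing and strictly convex function of $z_n$.

Suppose that $K>D$ and that no set of units has total capacity $D$. A dispatch with total output $D$ is *basic* if it has exactly one part-loaded unit. There are finitely many basic dispatches. A cap is *regular* if it exceeds the least emissions needed to serve $D$ and differs from the emissions of every basic dispatch.

Let $E^\flat$ be the least emissions among basic dispatches whose running units are the $k$ cheapest, for some $k$. This is close to the unregulated competitive emissions $E^{\rm c}$:
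$$E^{\rm c}-(z_N-z_1)\max_n\bar q_n\ \le\ E^\flat\ \le\ E^{\rm c}.$$
Indeed, such a dispatch differs from the merit order only by a transfer of output between its part-loaded unit and the others. If every capacity exceeds $D$, then $E^\flat=E^{\rm c}$.

**Theorem 4.3 (A cap never binds).** *Under these assumptions, let the units be undominated and let $L$ be a regular cap. On any network there is an $\varepsilon>0$ such that, for $0<s<\varepsilon$, every weak $\varepsilon$-equilibrium of $M_s$ has $E<L-\varepsilon$. If $L<E^\flat$, then $\varepsilon$ can be chosen so that there is no weak $\varepsilon$-equilibrium at all.*

*Proof.* By Proposition 4.1, it suffices to show that a weak equilibrium of $M_0$ satisfies $E^\flat\le E<L$.

Suppose that $E=L$. By regularity there are two part-loaded units $i<j$, and both are tied. For $q'\in S$, the difference $x=q'-q$ is supported on tied units. The slack $w=L-E'\ge0$ vanishes if $\zeta>0$. Solving $\sum_n x_n=0$ and $\sum_n z_nx_n=-w$ gives

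$$
x_i=\frac{w-\sum_{k\ne i,j}(z_j-z_k)x_k}{z_j-z_i},\qquad x_j=\frac{-w-\sum_{k\ne i,j}(z_k-z_i)x_k}{z_j-z_i}.\tag{7}
$$

An *elementary move* changes one tied unit $k\ne i,j$ slightly in a feasible direction, or creates a little slack when $\zeta=0$, and adjusts $i$ and $j$ by (7). Every such move stays in $S$. Every $q'-q$ with $q'\in S$ is a nonnegative combination of such moves.

The costs of $i$ and $j$ lie on or below the line $z\mapsto\lambda-\zeta z$. By strict convexity, any tied $k$ with $i<k<j$ therefore has $\alpha_k>\hat\alpha_k$. By Proposition 4.2(a), $x_k\le0$ throughout $S$ for such $k$.

*Step 1: $i$ and $j$ are not both truthful.* If they were, the line would pass through their costs, and by strict convexity no unit outside $[i,j]$ could be tied. Then (7) gives $x_i\ge0$ throughout $S$, contradicting (b).

*Step 2: no unit between $i$ and $j$ is tied.* Such a unit would be full, since its output cannot be increased within $S$. Reducing its output would increase both $q_i$ and $q_j$. By (a), both agents would be truthful, contradicting Step 1.

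*Step 3.* By Step 2 and (7), every elementary move changes $q_i$ and $q_j$ in opposite directions. Suppose that $\alpha_i<\bar\alpha$. By (b), some move lowers $q_i$, and so raises $q_j$. By (a), $j$ is truthful. Then $\alpha_j<\bar\alpha$, and the same argument makes $i$ truthful, contradicting Step 1.

Thus $\alpha_i=\bar\alpha$, and likewise $\alpha_j=\bar\alpha$. Since both are tied and $z_i\ne z_j$, we get $\zeta=0$. Creating slack now raises $q_i$, contradicting (a).

We conclude that $E<L$, and hence $\zeta=0$. Let $m$ be any part-loaded unit. Every other unit $n$ with $\hat\alpha_n<\lambda$ is full. If it is tied, this follows from (a), as output can be moved from $m$ to $n$. It cannot bid above $\lambda$, for it would then earn nothing, whereas a bid in $(\hat\alpha_n,\lambda)$ would be dispatched.

Costs are distinct, so among two part-loaded units one would have cost below $\lambda$. Hence $m$ is the only one. Units with cost above $\lambda$ are idle. The dispatch is therefore basic and its running units are the cheapest ones, so $E\ge E^\flat$. ∎

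The obstruction does not depend on the kink of a cap. When cost differences are small, any nonlinear policy holds emissions almost fixed near a suitable level. A clean producer can then cut its bid slightly, cause a moderately dirty unit to be replaced by a dirtier one, and sell the additional clean energy needed to offset it.

**Proposition 4.4 (Nonlinear policies).** *Let $\Phi$ be any policy other than a tax. On every network with at least four nodes there are demands, emission factors, a ceiling, a nonempty open set of costs and capacities, and an $\varepsilon>0$ with the following property. For $0<s<\varepsilon$, the market $M_s$ has ample capacity and no weak $\varepsilon$-equilibrium.*

*Proof.* For $\zeta_0$ strictly between $\Phi'(0+)$ and $\lim_{E\to\infty}\Phi(E)/E$, the minimizers of $\Psi(E)=\Phi(E)-\zeta_0E$ form a compact interval in $(0,\infty)$. These intervals have disjoint interiors, so we can choose $\zeta_0$ with a unique minimizer $E_0$.

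Take $D=1$ and four agents $0,1,2,3$, each with capacity $2$, and let $z=(0,0,2E_0,3E_0)$. Fix $\bar\alpha>B>3\zeta_0E_0$ and write the bids as
$$\alpha_n=B-\zeta_0z_n+\delta a_n .$$
The true costs correspond to $a=(1,0,0,0)$. In $M_0$ the ISO minimizes $\delta\,a\cdot q+\Psi(E)$. No unit is full, so each running unit is tied. We measure utilities in multiples of $\delta$.

Put $e=E/E_0=2q_2+3q_3$. Choose $\delta$ so small that $B+2\delta<\bar\alpha$ and that $\Psi(E)>\Psi(E_0)+2\delta$ whenever $|e-1|\ge0.01$. Then every optimal dispatch satisfies

$$
e<1.01\ \text{ if }\min\{a_0,a_1\}\le2,\qquad e>0.99\ \text{ if also }\min\{a_2,a_3\}\le2.\tag{8}
$$

For the first bound, blend the dispatch with the cheaper clean unit until $e=1$. For the second, compare it with a two-unit dispatch having $e=1$. The first bound implies $q_0+q_1>0.495$.

Suppose that $M_0$ has a weak equilibrium. Agent 1 secures more than $0.49$ by bidding $0.99$. Hence $q_1>0$ and $0.49<a_1\le a_0$, and Proposition 4.2(a) gives $q_0=0$. Agent 0 earns nothing, so $a_1\le1$, since otherwise it could undercut profitably.

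Let $g=(a_1+2a_3)/3-a_2$. One unit of output from agent 2 has the same emissions as one third of a unit of clean output plus two thirds from agent 3. Hence $g>0$ forces $q_3=0$, and $g<0$ forces $q_2=0$. The same holds after each of the deviations below.

Agent 2 earns a positive amount by bidding in $(0,a_1/3)$. Thus $a_2q_2>0$ and $g\ge0$. It follows that $q_3=0$, using Proposition 4.2(a) when $g=0$. If $a_2>a_1/3$, agent 3 could make $g<0$ with a small positive bid and earn a positive amount. So $a_2\le1/3$, and (8) gives $q_1,q_2<0.505$. There are two cases.

- If $g>0.02$, agent 2 raises its bid by $0.02$ and keeps an output above $0.495$. Its utility is multiplied by at least $1.06\cdot0.495/0.505>1$.
- If $g\le0.02$, agent 1 lowers its bid by $0.07$. Then $g<0$, and its output becomes $1-e/3>0.66$. Its utility is multiplied by at least $\frac67\cdot0.66/0.505>1$.

So $M_0$ has no weak equilibrium. Proposition 4.1 extends this to small $s$, small $\varepsilon$ and nearby data. Capacity is ample because total output is $1+O(s)$. ∎

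We can now state the main result.

**Theorem 4.5 (Characterization of taxes).** *For a policy $\Phi$, the following are equivalent.*

1. *$\Phi$ is a tax.*
2. *Every market with ample capacity and loss ratio at most $1/3$ has an equilibrium.*
3. *For every network, demands, emission factors and ceiling, and for almost all costs and capacities for which $M_0$ satisfies Slater's condition, $M_s$ has an equilibrium for all sufficiently small $s>0$.*

*The equivalence also holds with weak equilibria in items 2 and 3.*

*Proof.* Item 1 implies item 2 by Theorem 3.3, and item 3 by Theorem 3.4. If item 1 fails, Proposition 4.4 refutes both, since the loss ratio of $M_s$ is $O(s)$. ∎

## 5 Solution approach

The grid search of [3] grows exponentially with the number of units. Under a tax it can often be replaced by a best-response iteration. The additional hypothesis below is checked by solving one dispatch problem. Using monotonicity together with scale invariance follows [10]; see also [15]. The new ingredient is item 3 of Proposition 3.2, which supplies monotonicity on an arbitrary network.

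**Theorem 5.1 (Uniqueness and convergence).** *Fix a tax. Suppose that capacity is ample, $\theta\le1/3$, and $q_n(c)>0$ for every agent. Then all equilibria have the same vector $p^*$ of lowest net bids. Simultaneous best responses in the reduced game, started at $p^0=c$, increase to $p^*$ and satisfy*
$$\max_n\log\frac{p_n^*}{p_n^k}\le(1+\gamma)^{-k}\log\frac1\gamma,\qquad\gamma=\min_n\frac{c_n}{p_n^*}.$$

*Proof.* Let $\mathcal C$ be the set of positive multiples of points of $P$ at which all agents produce. The cone generated by $P$ is $\{p>0:p_m/c_m\ge p_n/\bar p_n\ \forall m,n\}$. This description and Proposition 3.1 show that $\mathcal C$ is closed under coordinatewise maxima.

On $\mathcal C$, Proposition 3.2 applies with $A=\mathcal G$. It gives $\sigma_n>0$ and $0\le\partial_m\sigma_n\le\partial_mq_n$ for $m\ne n$. Put $\ell_n=\min\{1,q_n/\sigma_n\}$. Where $\ell_n<1$, we get $0\le\partial_m\ell_n\le\partial_mq_n/\sigma_n$. Both $\ell_n$ and $q_n$ are homogeneous of degree zero, so Euler's identity gives $p_n\partial_n\ell_n\ge-1$. Therefore

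$$
\ell_n(y')-\ell_n(y)\le\max_m\log\frac{y_m'}{y_m}-\log\frac{y_n'}{y_n}\qquad(y,y'\in\mathcal C).\tag{9}
$$

To see this, scale $y'$ so that $\max_my_m'/y_m=1$. Then integrate along the path $\max\{y',ty\}$, $0\le t\le1$, which stays in $\mathcal C$.

The marginal profit of $n$ has the sign of $\ell_n-(1-c_n/p_n)$. Suppose that $n$ is best responding at both $y,y'\in\mathcal C\cap P$, and that $y_n'>y_n$. The first-order conditions give
$$\ell_n(y')-\ell_n(y)\ge\frac{c_n}{y_n}-\frac{c_n}{y_n'}\ge\frac{c_n}{y_n'}\log\frac{y_n'}{y_n}>0 .$$
So the maximum in (9) is not attained at $n$, and

$$
\Big(1+\frac{c_n}{y_n'}\Big)\log\frac{y_n'}{y_n}\le\max_{m\ne n}\log\frac{y_m'}{y_m}.\tag{10}
$$

Every equilibrium induces an equilibrium of the reduced game. The latter lies in $\mathcal C$, because $q_n(c_n,p_{-n})\ge q_n(c)>0$ allows each agent a positive profit. Applying (10) to two equilibria, at an agent with the largest ratio, proves uniqueness.

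For convergence, suppose that $p^k\in\mathcal C\cap P$, $p^k\le p^*$, and all marginal profits at $p^k$ are nonnegative. This holds for $k=0$. The profit of $n$ is concave where $q_n>0$, and strictly so near $p_n^k$. Hence $p_n^{k+1}\ge p_n^k$, and $y^n=(p_n^{k+1},p_{-n}^k)$ lies in $\mathcal C$. So does $p^{k+1}=\max_ny^n$.

By (9), $\ell_n(p^{k+1})\ge\ell_n(y^n)$, so marginal profits stay nonnegative. Applying (10) to $y^n$ and $p^*$ in one order gives $p^{k+1}\le p^*$. The other order gives the contraction factor $(1+\gamma)^{-1}$. ∎

*Remark.* Wherever these hypotheses hold, uniqueness and continuity of the reduced payoffs make equilibrium prices and utilities continuous in the tax. Only units of net cost $c_n$ run. Agent $n$ therefore switches technology exactly at the breakpoints of $\Lambda\mapsto\min_\tau(\hat\alpha_{n\tau}+\Lambda z_{n\tau})$, which do not depend on the network. For these markets, this answers the question on continuity and breakpoints raised in [3].

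A regulator with a quantity target can still reach it, provided the emissions price is fixed before bids are submitted.

**Proposition 5.2 (Meeting a target).** *Suppose that the hypotheses of Theorem 3.3 hold for every $\Lambda\ge0$, and that some feasible dispatch emits $E^\circ<L$. Then some tax $\Lambda$ has an equilibrium with $E\le L$ and $\Lambda(L-E)=0$.*

*Proof.* Fix $\bar\Lambda>\bar\alpha K/(L-E^\circ)$. Write $p_n=c_n+\xi_n(\bar p_n-c_n)$ with $\xi_n\in[0,1]$. Let $w_n$ be a probability vector on the units of $n$, and put $E=\sum_nq_n(p)\sum_\tau w_{n\tau}z_{n\tau}$. Consider the correspondence that sends $(\xi,w,\Lambda)$ to the product of:

- the best responses of each agent in the reduced game;
- the probability vectors on each agent's units of least net cost;
- the projection of $\Lambda+E-L$ onto $[0,\bar\Lambda]$.

It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. As in Theorem 3.3, the fixed point gives an equilibrium. Optimality of its dispatch gives $\Lambda E\le\bar\alpha K+\Lambda E^\circ$. This excludes $\Lambda=\bar\Lambda$, which would require $E\ge L$. The projection condition now gives the claim. ∎

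## 6 Results on problem instances

### 6.1 Two-node instances

The three two-node instances of [3] have $r=0.025$, $d_n=10$ and capacities of $30$. The line delivers at most $10$, so $\theta\le1-1/\sqrt2<1/3$ and total output is below $24$. Theorem 3.3 gives an equilibrium for every tax and every ceiling.

In the symmetric instance, taxing the dirty technology at rate $\Lambda$ gives $c_n=\min\{1.5,\,1+2\Lambda\}$. When the ceiling does not bind, the unique equilibrium price is $c_n/(1-2rd_n)=2c_n$, which is the formula of [7]. Each agent earns $10c_n$. This explains the switch at $\Lambda=0.25$ and the continuous utilities reported in [3].

Nonexistence under a cap does not require very small resistances. The first instance has $\hat\alpha=(1,1.7)$ and $z=(2,0.7)$. Let $\bar\alpha>3.4$. With $t=rf_{01}$,
$$Q_0=10+40t+20t^2,\qquad Q_1=10-40t+20t^2,\qquad E=27+52t+54t^2 .$$
Without regulation, Theorem 5.1 gives a unique equilibrium, whose emissions are $E^*\approx30.6$. *No cap $L\in[27,E^*]$ admits a weak equilibrium.* The argument is that of [13].

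The cap reads $t\le t_L$ with $t_L\ge0$, and both agents can secure a positive utility. If the cap were slack, the bids would be local best responses in the unregulated game. By concavity they would be global ones, so $E=E^*\ge L$, a contradiction.

If the cap binds, raising $\alpha_1$ does not change the dispatch, so $\alpha_1=\bar\alpha$. Agent 0 likewise raises its bid until $(\alpha_1-\alpha_0)/(\alpha_1+\alpha_0)=t_L$. At that point
$$\frac{Q_1}{\sigma_1}=\frac{10-40t_L+20t_L^2}{20(1-t_L)^2(1+t_L)}\le\frac12<1-\frac{1.7}{\bar\alpha},$$
so agent 1 gains by lowering its bid.

### 6.2 A three-node instance at the loss threshold

**Proposition 6.1 (Sharpness).** *For every $\theta_0>1/3$ there is a market with zero tax, ample capacity and $\theta<\theta_0$ that has no weak equilibrium.*

*Proof.* For $a$ slightly below $2/27$, let $R(\rho)=a\rho+2\rho/(1+\rho)^2$ on $[1,\infty)$. Its derivative $a-2(\rho-1)/(1+\rho)^3$ falls from $a$ to $a-2/27$ at $\rho=2$, and then rises toward $a$. So $R$ increases to a local maximum $\rho_L<2$, dips, regains the value $R(\rho_L)$ at some $\rho_H>2$, and increases afterwards. Both $\rho_L$ and $\rho_H$ tend to $2$ as $a\uparrow2/27$.

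Take a triangle with $r_{12}=r_{13}=2$, $r_{23}=\eta$, demands $(\frac12+a,0,0)$ and ceiling $1$. Each node has one unit of ample capacity. For small $\eta$, the function
$$\psi(\rho)=\frac{\rho^2/(1+\rho)^2-1/4}{1/(2\eta)+2\rho^2/(1+\rho)^3}$$
is $O(\eta)$ and strictly increasing on $[1,3]$. Agents 2 and 3 have cost $c=(1-\psi(2))/\rho_H$, and agent 1 has a small cost $c_1$.

If $p_1\le c$, no power flows. Otherwise all prices lie in $[c,1]$. Hence $\theta\le(1-c)/(1+c)$. By choosing $a$ and then $\eta$, we may assume that $\theta<\theta_0$ and $c>1/3$.

Outcomes are unique, and every equilibrium has $p_1\ge c$. If equilibria existed for arbitrarily small $c_1$, a limit would be an equilibrium of the game on $[c,1]^3$ with $c_1=0$. We rule this out.

Bidding $\rho_Lc$ earns agent 1 at least $cR(\rho_L)>cR(1)$, so $p_1>c$. Agents 2 and 3 can then earn positive profits, and so they produce. Agent 1 always produces, since $Q_1>a$. Hence $\lambda=p$. Neither 2 nor 3 bids the ceiling, as its output would not be positive. Thus

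$$
Q_2=(p_2-c)\Big(\frac{4p_3^2}{\eta(p_2+p_3)^3}+\frac{2p_1^2}{(p_1+p_2)^3}\Big),\tag{11}
$$

and symmetrically for agent 3.

Suppose that $p_2>p_3$. Then $Q_2<Q_3$ and $Q_2<3/4$, so (11) gives $p_2<3c/2$ for small $\eta$. On $(c,3c/2)$, both $(p-c)/p^2$ and $(p-c)/(p_1+p)^3$ increase in $p$. The right side of (11) therefore exceeds its counterpart for agent 3, a contradiction.

By symmetry, $p_2=p_3=y$. With $\rho=p_1/y$, agent 1 earns $yR(\rho)$, and (11) becomes
$$y=\frac1{\rho_H}\cdot\frac{1-\psi(2)}{1-\psi(\rho)} .$$
If $\rho<2$, then $1/y>\rho_H$, and agent 1 gains by bidding the ceiling. If $\rho>2$, then $\rho\le1/y<\rho_H$. So whenever $\rho\ge2$ we have $\rho\in(\rho_L,\rho_H)$, and agent 1 gains by bidding $\rho_Ly$. ∎

## 7 Conclusions and Future Work

Among convex penalties on total emissions, only the tax guarantees a pure equilibrium of the nodal auction. With ample capacity, the guarantee holds on every network up to the sharp loss ratio of one third. Any policy that lets bids move the emissions price can fail at arbitrarily small losses. For separately owned, undominated units and small losses, a regular cap inside the dispatch problem cannot bind in equilibrium.

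Several questions remain open. The resistance thresholds in Theorems 3.4 and 4.3 are not explicit. Theorem 4.3 assumes one unit per agent, so it does not decide the particular two-technology cases in which the search of [3] failed. The model has no line capacity limits. Finally, our results concern pure strategies, and the cost of a cap in mixed equilibria is still to be determined.

## References

[1] D. Aussel, R. Correa and M. Marechal. Electricity spot market with transmission losses. *Journal of Industrial and Management Optimization* 9 (2013).

[2] D. Aussel, M. Červinka and M. Marechal. Deregulated electricity markets with thermal losses and production bounds: models and optimality conditions. *RAIRO Operations Research* 50 (2016).

[3] L. Brotcorne, G. Guillot, A. Jofré and B. Vera. Strategic pricing in electricity markets with pollution constraints. arXiv:2609.19968 (2026).

[4] E. Cumbul and G. Virág. Multilateral limit pricing in price-setting games. *Games and Economic Behavior* 111 (2018).

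[5] G. Debreu. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38 (1952).

[6] M.-Á. de Frutos and N. Fabra. How to allocate forward contracts: the case of electricity markets. *European Economic Review* 56 (2012).

[7] J. F. Escobar and A. Jofré. Monopolistic competition in electricity networks with resistance losses. *Economic Theory* 44 (2010).

[8] N.-H. M. von der Fehr and D. Harbord. Spot market competition in the UK electricity industry. *Economic Journal* 103 (1993).

[9] R. Henrion, J. Outrata and T. Surowiec. Analysis of M-stationary points to an EPEC modeling oligopolistic competition in an electricity spot market. *ESAIM: Control, Optimisation and Calculus of Variations* 18 (2012).

[10] B. Heymann and A. Jofré. Some bidding games converging to their unique pure equilibrium. arXiv:2310.02898 (2023).

[11] X. Hu and D. Ralph. Using EPECs to model bilevel games in restructured electricity markets with locational prices. *Operations Research* 55 (2007).

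[12] W. Jiang, Y. Chen and L. Roald. Consumer carbon preferences in electricity markets: a carbon-cap perspective and its comparison to the carbon-cost. arXiv:2612.22764 (2026).

[13] K. Krishna. Trade restrictions as facilitating practices. *Journal of International Economics* 26 (1989).

[14] W. Lin and E. Bitar. A structural characterization of market power in electric power networks. arXiv:1709.09302 (2017).

[15] P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58 (1990).

[16] M. J. Roberts and M. Spence. Effluent charges and licenses under uncertainty. *Journal of Public Economics* 5 (1976).

[17] W. Tang and R. Jain. A Nash equilibrium need not exist in the locational marginal pricing mechanism. arXiv:1310.4282 (2013).

[18] A. Vasin and P. Vasina. Electricity markets analysis and design. *RIMS Kôkyûroku* 1557.

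[19] M. L. Weitzman. Prices vs. quantities. *Review of Economic Studies* 41 (1974).
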